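# On the Minimal Dimension of a Universal Polynomial Differential Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial differential equation with a polynomial read-out is *universal* if, as only the initial value varies, its outputs approximate every continuous function on $\mathbb R$ within every positive continuous tolerance. Bournez and Pouly constructed such an equation with an estimated dimension above three hundred. We prove that the minimal dimension is four. We give an explicit universal system of degree seven on $\mathbb R^4$, and we show that the outputs of a system on $\mathbb R^3$ cannot converge uniformly to a nowhere differentiable function. We also answer Rubel's uniqueness question of 1981 at his original order: an algebraic differential equation of order at most four has real-analytic approximating solutions that are determined by their initial data among all smooth solutions. The construction iterates one fixed block that reads increments from the digits of its initial state.

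## 1 Introduction

Rubel (1981) found a fourth-order algebraic differential equation whose smooth solutions approximate any continuous function on the whole line. His solutions are glued from pieces, and the equation has no control over how the pieces are chosen. He asked whether the approximating solution can be required to be the only one with its initial data.

Bournez & Pouly (2020) obtained uniqueness by passing to a large system of polynomial equations. They estimate its dimension at more than three hundred and regard this as far from optimal. This paper determines the optimal dimension.

Let $X$ be a polynomial vector field on $\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R$ a polynomial. We call $(X,h)$ **universal** if, for all continuous $f:\mathbb R\to\mathbb R$ and $\varepsilon:\mathbb R\to(0,\infty)$, some solution $\boldsymbol x:\mathbb R\to\mathbb R^d$ of $\boldsymbol x'=X(\boldsymbol x)$ satisfies
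$$|h(\boldsymbol x(t))-f(t)|<\varepsilon(t)\quad\text{for all }t\in\mathbb R .$$
No bound is placed on the growth or oscillation of $f$, or on the decay of $\varepsilon$.

**Theorem 1.1.** *Write $P=p^2+q^2$ and $Q=u^2+v^2$. The system*
$$\begin{aligned}
u'&=Pq^2uv-24Q^2v, &\qquad p'&=(Qv+u)q^2p-(1+Q^2q^2)q,\\
v'&=Pq^2v^2+24Q^2u, & q'&=(Qv+u)q^3+(1+Q^2q^2)p
\end{aligned}\tag{1}$$
*on $\mathbb R^4$, with read-out $h=P-Q$, is universal.*

Thus the energy difference of two coupled oscillators can follow any continuous signal. Bournez and Pouly take the read-out to be a coordinate. The next result treats that format and determines how many entries of the initial value must depend on the target.

**Corollary 1.2.** *With read-out $h(\boldsymbol x)=x_1$, there is a universal system on $\mathbb R^5$. There is also one on $\mathbb R^7$ for which initial values of the form $\boldsymbol x(0)=(\beta,\alpha,0,\dots,0)$ suffice. In no dimension, and for no polynomial read-out, do initial values on a single line suffice.*

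Dimension four cannot be lowered, even for approximation on a compact interval.

**Theorem 1.3.** *Let $X$ be a polynomial vector field on $\mathbb R^d$ with $d\le3$, and let $h$ be a polynomial. Suppose that $\boldsymbol x_n:[0,1]\to\mathbb R^d$ are solutions and that $h\circ\boldsymbol x_n\to f$ uniformly. Then $f$ is differentiable at some point. Consequently, the minimal dimension of a universal pair $(X,h)$ is four.*

Eliminating variables from (1) gives Rubel's theorem with the uniqueness he asked for and no increase in order.

**Theorem 1.4.** *There is a nonzero polynomial $F$ with integer coefficients with the following property. For all continuous $f:\mathbb R\to\mathbb R$ and $\varepsilon:\mathbb R\to(0,\infty)$, the equation*
$$F(y,y',y'',y''',y'''')=0$$
*has a real-analytic solution $y$ on $\mathbb R$ with $|y-f|<\varepsilon$. For every $t_0$ outside a discrete set, $y$ is the only $C^\infty$ solution with the data $y(t_0),\dots,y''''(t_0)$.*

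The construction starts from an idea of Zhang, Lu & Zhao (2023), who approximate continuous functions by repeating one fixed-size ReLU network. They store the increments of the target as digits of the initial state. Each repetition extracts a digit and adds it to an accumulator, and a clock lets one block do the work of several.

System (1) realizes this scheme with a polynomial flow. The additional idea is that one accumulator controls the speed and resolution of the block itself. The digits can therefore order the block to run as fast, and with steps as small, as the target requires.

Section 2 discusses earlier work. Section 3 explains the proofs and states three propositions on which they rest. Section 4 concludes, and the appendices contain the full proofs.

## 2 Related Work

We review universal differential equations, then approximation by repeated blocks, and finally the dynamical tools we use.

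### 2.1 Universal Differential Equations

Variants of Rubel's equation were given by Duffin (1981) and Briggs (2002), and Couturier & Jacquet (2016) lowered the order to three. All of them rely on gluing, so their solutions are neither analytic nor unique.

Boshernitzan (1986) obtained an equation of order six whose analytic solutions are dense on compact intervals. Laczkovich & Ruzsa (2000) obtained uniform approximation on the whole line by analytic solutions of a fixed equation.

The closest result is that of Bournez & Pouly (2020), who proved that universal polynomial systems exist. They also derived a scalar equation of high order whose approximating solutions are unique among *analytic* solutions. We know of no earlier universal system of small dimension, and of no earlier result excluding dimension three.

### 2.2 Repeated Compositions and Bit Extraction

Bit extraction is due to Bartlett, Maiorov & Meir (1998). Yarotsky (2018) used it to encode the increments of a continuous function. Zhang, Lu & Zhao (2023) showed that one repeated block can do the whole decoding, and they pointed out the connection with time-independent dynamics. Their weights depend on the target and the accuracy, and their domain is compact. In (1) nothing but the initial value varies.

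Networks of fixed size with special activation functions also reach arbitrary accuracy on compact sets (Yarotsky, 2021; Shen, Yang & Zhang, 2022).

### 2.3 Discussion from a Dynamical Perspective

At large amplitude, the return map of (1) is close to the standard map (Chirikov, 1979). We use its strongly hyperbolic orbits, in the spirit of Aubry & Abramovici (1990).

Theorem 1.3 combines the resolution theorem of Panazzolo (2006) with Dulac expansions, as developed for planar polycycles (Ilyashenko, 1991; Roussarie, 1998). We need only expansions of finite order, so no finiteness theorem for limit cycles is involved.

The word "universal" is also used for systems whose rescaled return maps are dense (see Berger, Florio & Peralta-Salas, 2022). That notion allows a different change of coordinates for each target, whereas here the read-out and the time are fixed.

## 3 Ideas for Proving Theorems 1.1 and 1.3

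Write $u+iv=re^{i\theta}$, $p+iq=\sqrt P\,e^{i\psi}$ and $y=P-Q$, so that $P=r^2+y$. For Corollary 1.2 we adjoin a second accumulator $w$, with $w'=q^2(u^2-v^2)$, which does not affect (1). Put
$$D=1+r^4P\sin^2\psi,\qquad \chi=1-1/D .$$
Since $\psi'=D>0$, we may use $\psi$ as the independent variable:
$$\begin{gathered}
\frac{d\theta}{d\psi}=\frac{24r^4}{D},\qquad \frac{dt}{d\psi}=\frac1D,\qquad \frac{dr}{d\psi}=\frac{P}{r^2}\chi\sin\theta,\\
\frac{dy}{d\psi}=\frac{2P}{r^3}\chi\cos\theta,\qquad \frac{dw}{d\psi}=\frac{\chi}{r^2}\cos2\theta .
\end{gathered}\tag{2}$$

**Step 1: Identifying the block.** The angle $\psi$ is the clock. When $\sin\psi$ is very small, $\theta$ turns rapidly and the accumulators $r,y,w$ rest. Otherwise $\theta$ rests and the accumulators move.

System (2) is $\pi$-periodic in $\psi$. Let $\boldsymbol g$ be its flow map from $\psi=0$ to $\psi=\pi$. On these sections we use the coordinate $\vartheta=\theta+12\pi r$ in place of $\theta$, and we mark images under $\boldsymbol g$ by bars.

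**Proposition 3.1.** *For large $r$ and $|y|\le\sqrt r$, the map $\boldsymbol g$ is defined and*
$$\begin{aligned}
\bar r&=r+\pi\sin\vartheta+e_1, & \bar\vartheta&=\vartheta+24\pi\bar r+e_2,\\
\bar y&=y+r^{-1}(2\pi\cos\vartheta+e_3), & \bar w&=w+r^{-2}(\pi\cos2\vartheta+e_4),\\
\bar t&=t+r^{-3}(\pi+e_5).
\end{aligned}$$
*The functions $e_i(r,\vartheta,y)$ and their first derivatives tend to $0$ uniformly as $r\to\infty$. During the passage, $r$, $y$ and $w$ stay within $4$, $7/r$ and $4/r^2$ of their initial values.*

**Step 2: Extracting digits.** A *digit arc* is a closed interval of length $1/5$ centered at an odd multiple of $\pi/8$. On a digit arc, each of $\sin\vartheta$, $\cos\vartheta$ and $\cos2\vartheta$ has absolute value greater than $1/4$. Their three signs form the *digit* of the arc. The eight arcs modulo $2\pi$ carry all eight digits.

A curve is *admissible* if it is a $C^1$ graph $(r,y,w,t)(\vartheta)$ over a digit arc with
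$$\Big|\frac{dr}{d\vartheta}\Big|\le\frac14,\quad \Big|\frac{dy}{d\vartheta}\Big|\le\frac1r,\quad \Big|\frac{dw}{d\vartheta}\Big|\le\frac1{r^2},\quad \Big|\frac{dt}{d\vartheta}\Big|\le\frac1{r^3}.\tag{3}$$

**Proposition 3.2.** *If $r$ is sufficiently large and $|y|\le\sqrt r$ along an admissible curve, then its image under $\boldsymbol g$ contains an admissible curve with any prescribed digit.*

**Step 3: Steering.** At each repetition we can now choose the directions in which $r$, $y$ and $w$ move. The output $y$ moves in steps of order $1/r$, at a speed of order $r^2$. The amplitude $r$ can change at a speed of order $r^3$. This is superlinear, so $r$ can stay above any prescribed continuous function of time. Steering $r$ along a high enough profile and $y$ along $f$ proves Theorem 1.1.

**Step 4: Excluding dimension three.** Here the level sets of the output $y$ are surfaces. We show that solutions approximating a nowhere differentiable function would have to circle repeatedly near a fixed cycle of orbits in these surfaces. We then show that the change of $y$ per circuit has a fixed sign, up to an error smaller than the duration of the circuit. The sign comes from the following expansions.

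A *Dulac sum* is a finite sum of terms $c(y)L^ke^{-\gamma(y)L}$, where $k\ge0$ is an integer, $c$ and $\gamma$ are analytic, and $\gamma>0$. Consider a map $T(y,L)$ defined for $y$ in an interval and $L$ large. It is a *Dulac map* if, for every $K$, every subinterval contains a further subinterval on which
$$T(y,L)=\big(y+S_1,\ \lambda(y)L+\kappa(y)+S_2\big)+O(e^{-KL})$$
uniformly as $L\to\infty$. Here $S_1,S_2$ are Dulac sums, $\lambda,\kappa$ are analytic, and $\lambda>0$.

On an analytic section crossing an invariant surface, we use coordinates $(y,\rho)$ in which the surface is $\rho=0$. On the side $\rho>0$ we put $L=-\log\rho$.

**Proposition 3.3.**

*(a) Dulac maps are closed under composition, under inversion, and under the substitution $\ell=\log L$ in both source and target. An analytic map $(y,\rho)\mapsto(y+O(\rho),\,c(y)\rho+O(\rho^2))$ with $c>0$ is a Dulac map.*

*(b) Let $aA\,\partial_a-bB\,\partial_b+abC\,\partial_y$ be analytic near the curve $a=b=0$, with $B>0$ on that curve. Let $(y,L)\mapsto(\bar y,\bar L)$ be the transition through $a,b>0$, from a section crossing $\{a=0\}$ to one crossing $\{b=0\}$.*

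- *If $A(0,0,y)>0$, this transition is a Dulac map.*
- *If $A(a,0,y)$ is $a^k$ times a positive analytic function, with $k\ge1$, then $(y,L)\mapsto(\bar y,\log\bar L)$ is a Dulac map.*

## 4 Conclusion

A repeated block that reads increments from its initial state, and uses some of them to set its own speed, fits into four polynomial equations. Three equations do not suffice. The same system answers Rubel's uniqueness question at order four.

Two neighboring questions are not settled here. If the read-out must be a coordinate, the minimal dimension is four or five. Also, Theorem 1.3 does not cover implicit third-order equations, whose analytic solutions may pass through singular points.

## A Proofs of Theorem 1.1, Corollary 1.2, and Theorem 1.4

All three statements follow from a tracking theorem on a half-line, which is proved in Appendix B.

**Theorem A.1.** *There is a constant $R_0\ge1$ with the following property. Let $f_1,f_2\in C^1(\mathbb R)$, and let $R:\mathbb R\to[R_0,\infty)$ satisfy*
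$$1/R\ \text{is 1-Lipschitz},\qquad \max\{2|f_1|,|f_1'|,|f_2'|\}\le\sqrt R.\tag{4}$$
*For every $t_0$ there is $\alpha\in[R(t_0),R(t_0)+1]$ such that the solution with*
$$(u,v,p,q,w)(t_0)=\big(\alpha,\,0,\,\sqrt{\alpha^2+f_1(t_0)},\,0,\,f_2(t_0)\big)$$
*exists on $[t_0,\infty)$ and satisfies there*
$$|r-R|\le20,\qquad |y-f_1|\le20/R,\qquad |w-f_2|\le20/R^2.\tag{5}$$

Such an $R$ exists above any given continuous function. Indeed, for continuous $m>0$, the formula
$$1/R(t)=\inf_s\big(1/m(s)+|t-s|\big)$$
defines a positive 1-Lipschitz function, and $R\ge m$.

### A.1 Proof of Theorem 1.1 with Theorem A.1

Choose $f_1\in C^1(\mathbb R)$ with $|f_1-f|<\varepsilon/2$. Let $f_2=0$, and take $R\ge\max\{R_0,40/\varepsilon\}$ satisfying (4).

Apply Theorem A.1 with $t_0=-n$ for $n=1,2,\dots$. By (5), the resulting solutions of (1) are uniformly bounded on each compact time interval, and hence so are their derivatives. A subsequence converges locally uniformly to a solution on $\mathbb R$ that satisfies (5). For this solution $|y-f|<\varepsilon$. ∎

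### A.2 Proof of Corollary 1.2 with Theorem A.1

For $\mathbb R^5$, adjoin the equation $y'=2Pq^2u$ to (1).

For $\mathbb R^7$, choose a smooth $\tilde f$ that is constant near $0$ and satisfies $|\tilde f-f|<\varepsilon/2$. Splitting it into even and odd parts gives
$$\tilde f(t)=\tilde f(0)+f_1(t^2)+t f_2(t^2),$$
where $f_1,f_2$ are smooth and vanish on a neighborhood of $(-\infty,0]$. Apply Theorem A.1 with $t_0=0$ and with $R(t^2)\ge40(1+|t|)/\varepsilon(t)$ for all $t$. Then
$$x_1(t)=\tilde f(0)+y(t^2)+t\,w(t^2)$$
satisfies $|x_1-f|<\varepsilon$.

The functions $x_1$, $t$ and $(u,v,p,q,w)(t^2)$ solve a fixed polynomial system. It consists of $t'=1$, the five earlier equations with right sides multiplied by $2t$, and
$$x_1'=4tPq^2u+w+2t^2q^2(u^2-v^2).$$
At $t=0$ we have $u=p=\alpha$ and $v=q=w=0$. Using $p-u$ as a coordinate in place of $p$ leaves only two nonzero initial entries.

Finally, suppose that initial values on one line suffice for some pair $(X,h)$. The restriction of $h$ to that line is a nonconstant polynomial. If outputs converge uniformly to $|t|$, their initial values are therefore bounded, and a subsequence of them converges. Continuous dependence makes $|t|$ analytic near $0$, a contradiction. ∎

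### A.3 Proof of Theorem 1.4 with Theorem A.1

**Step 1: The equation.** Let $X$ be the field (1), and put $h_j=X^jh$. Let $n$ be least such that $h_0,\dots,h_n$ are algebraically dependent over $\mathbb Q$. Then $1\le n\le4$. Let $F$ be a relation of least degree among them, with integer coefficients. Every output solves $F(y,\dots,y^{(n)})=0$.

Write $\partial_jF$ for the derivative of $F$ with respect to $y^{(j)}$. By minimality, $S=(\partial_nF)(h_0,\dots,h_n)$ is a nonzero polynomial. Since $h_0,\dots,h_{n-1}$ are algebraically independent, their Jacobian matrix has a nonzero $n\times n$ minor $W$.

**Step 2: A solution along which $SW\not\equiv0$.** In Section A.1 we may choose $f_1$ nonconstant on $[0,1]$. Where $p>0$, use the coordinates $r,\theta,y$ and $\tau=r^2q$, so that $p=(r^2+y-\tau^2r^{-4})^{1/2}$. Expanding in $1/r$ gives
$$SW=r^m\big(G(\theta,y,\tau)+O(1/r)\big)$$
locally uniformly, for an integer $m$ and a nonzero analytic function $G$ on $\mathbb R^3$. Pick a point with $G(\theta_*,y_*,\tau_*)\ne0$, where $\tau_*>0$ and $y_*=f_1(t_*)$ for some $t_*\in[0,1]$.

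Now take $\inf R$ very large. Within time $O(R(t_*)^{-3})$ after $t_*$, the clock $\psi$ crosses a multiple of $2\pi$, and $y$ stays close to $y_*$. Just afterwards, $\tau$ passes through any fixed small interval around $\tau_*$. By (2) and the identity $D=1+\tau^2$, the angle $\theta$ increases by an amount of order $r$ during this passage. Hence it passes through $\theta_*$ modulo $2\pi$, and $SW\ne0$ at that time.

**Step 3: Uniqueness.** Let $a_j(t)$ be $\partial_jF$ evaluated along this solution, so that $a_n\not\equiv0$. If $\xi$ solves the variational equation of (1), then $\eta=dh(\xi)$ satisfies $\eta^{(j)}=dh_j(\xi)$. Consequently
$$\sum_{j=0}^na_j\eta^{(j)}=0 .$$
Because $W\not\equiv0$ along the solution, this equation has $n$ independent solutions that are analytic on $\mathbb R$. All its singular points are therefore regular. Fuchs's criterion gives $a_j/a_n=O(|t-t_1|^{j-n})$ at every $t_1$.

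Let $y+\zeta$ be a smooth solution of $F=0$, and suppose that $\zeta$ is flat at $t_1$. Then $\sum\tilde a_j\zeta^{(j)}=0$, where each $\tilde a_j-a_j$ is flat at $t_1$. Hence the vector $\boldsymbol z=((t-t_1)^j\zeta^{(j)})_{j<n}$ satisfies
$$|\boldsymbol z'|\le C|\boldsymbol z|/|t-t_1|$$
near $t_1$. For $s$ between $t_1$ and $t$, this gives
$$|\boldsymbol z(t)|\le|\boldsymbol z(s)|\,\Big|\frac{t-t_1}{s-t_1}\Big|^{C}.$$
The right side tends to $0$ as $s\to t_1$, so $\zeta$ vanishes near $t_1$. Thus the set of points where $\zeta$ is flat is open and closed.

If $a_n(t_0)\ne0$ and the two solutions have the same data at $t_0$, this set contains $t_0$, by the implicit function theorem and local uniqueness. Then $\zeta\equiv0$. The zeros of $a_n$ form a discrete set. ∎

## B Proof of Theorem A.1 with Propositions 3.1 and 3.2

In this appendix, $o(1)$ denotes a quantity tending to $0$ as $R_0\to\infty$, uniformly in all other data. Define the normalized errors and increments
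$$\begin{aligned}
E&=\big(r-R(t),\ R(t)(y-f_1(t)),\ R(t)^2(w-f_2(t))\big),\\
\Delta&=(\pi\sin\vartheta,\ 2\pi\cos\vartheta,\ \pi\cos2\vartheta).
\end{aligned}$$

**Step 1: How the errors change.** By (4), over a time interval of length at most $4R^{-3}$, the function $R$ changes by $O(1/R)$, and $f_1,f_2$ change by $O(R^{-5/2})$. If $\|E\|_\infty\le10$, then $|y|\le\sqrt r$, and Proposition 3.1 gives
$$\bar E=E+\Delta+o(1).\tag{6}$$

Consider an admissible curve on which $\|E\|_\infty\le10$. By (3), each $E_i$ varies along it by at most $1/5+o(1)$. Each $\Delta_i$ varies by at most $2\pi/5$. Hence each $\bar E_i$ varies by less than $2$ along the image curve.

**Step 2: Choosing the digits.** Call an admissible curve *good* if, at each of its points and for each $i$,
$$|E_i|\le10,\qquad\text{and either }|E_i|\le2\ \text{ or }\ E_i\Delta_i<0 .$$
We claim that the image of a good curve contains a good curve.

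On a digit arc, $\pi/4\le|\Delta_i|\le2\pi$. So (6) gives $|\bar E_i|\le10$ under either alternative. If $\bar E_i$ vanishes somewhere on the image, then $|\bar E_i|\le2$ on all of it, and we prescribe the $i$th sign of the next digit arbitrarily. Otherwise we prescribe the sign opposite to that of $\bar E_i$. Proposition 3.2 supplies an admissible subcurve with this digit, and it is good.

**Step 3: Choosing $\alpha$.** The initial values in Theorem A.1 have $\theta=\psi=0$, so $\vartheta=12\pi\alpha$. As $\alpha$ varies they form a curve that satisfies (3), covers a $\vartheta$-interval of length $12\pi$, and has $\|E\|_\infty\le1$. This curve contains a good curve.

Step 2 now gives a nested sequence of nonempty compact intervals of values of $\alpha$. For $\alpha$ in their intersection, every iterate of $\boldsymbol g$ has $\|E\|_\infty\le10$. The last assertion of Proposition 3.1 gives (5) between consecutive sections.

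While $t$ stays bounded, so does $r$, and the time per repetition is then bounded below. Hence the section times tend to infinity. ∎

## C Proofs of Propositions 3.1 and 3.2

### C.1 Proof of Proposition 3.1

Denote the initial values by $r_0,\vartheta_0,y_0,w_0$. As long as $P/r^2$ is close to $1$, system (2) gives
$$|r-r_0|\le4,\qquad |y-y_0|\le7/r_0,\qquad |w-w_0|\le4/r_0^2$$
on $[0,\pi]$. These bounds in turn give $P/r^2=1+O(r_0^{-3/2})$. So for large $r_0$ the solution exists on $[0,\pi]$ and obeys them.

**Step 1: Values.** Split $[0,\pi]$ into two end zones of length $1/r_0$ and a middle zone. In the first zone, $r=r_0+O(1/r_0)$ and
$$D=(1+r_0^6\psi^2)\big(1+O(r_0^{-3/2})\big).$$
Integrating over that zone gives
$$r_0^3\int\frac{d\psi}{D}=\frac\pi2+O(r_0^{-3/2}),\qquad r_0^3\int\frac{d\psi}{D^2}=\frac\pi4+o(1).\tag{7}$$
So $\theta$ gains $12\pi r_0+o(1)$ there. The same holds in the last zone, with $\bar r$ in place of $r_0$.

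In the middle zone, $\int d\psi/D=O(r_0^{-5})$ and $\chi=1+O(r_0^{-4})$. Hence $\theta=\vartheta_0+o(1)$ throughout it. Integrating (2) gives the five formulas with $e_i=o(1)$.

**Step 2: Derivatives.** We have
$$\partial_rD=(6+o(1))(D-1)/r,\qquad \partial_yD=(D-1)/P .$$
Thus differentiating any right side of (2) in $r$ or in $y$ multiplies it by $O(1/r_0)$ or $O(1/r_0^2)$, respectively. It follows that the variational equation for $(\delta r,\delta\theta,\delta y)$ has a coefficient matrix bounded in $L^1[0,\pi]$. By Gronwall's inequality, bounded initial variations stay bounded.

Up to $o(1)$ in $L^1$, only two coefficients remain. In the middle zone, the coefficient of $\delta\theta$ in the equation for $\delta r$ is $\cos\vartheta_0$. In the end zones, the coefficient of $\delta r$ in the equation for $\delta\theta$ is
$$24r^3\Big(\frac6{D^2}-\frac2D\Big).$$
By (7), its integral over each end zone is $12\pi+o(1)$.

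Therefore, with errors $o(1)$:

- the first zone turns $\delta\theta$ into $\delta\theta_0+12\pi\delta r_0=\delta\vartheta_0$;
- the middle zone adds $\pi\cos\vartheta_0\,\delta\vartheta_0$ to $\delta r$;
- the last zone adds $12\pi\delta\bar r$ to $\delta\theta$.

This proves the claim for $e_1$ and $e_2$. Differentiating the integrals for the other three variables gives
$$\begin{aligned}
\delta\big(r_0(\bar y-y_0)\big)&=-2\pi\sin\vartheta_0\,\delta\vartheta_0+o(1),\\
\delta\big(r_0^2(\bar w-w_0)\big)&=-2\pi\sin2\vartheta_0\,\delta\vartheta_0+o(1),\\
\delta\big(r_0^3(\bar t-t_0)\big)&=o(1).
\end{aligned}$$
This proves it for $e_3,e_4,e_5$. ∎

### C.2 Proof of Proposition 3.2

Let primes denote $d/d\vartheta$ along the curve. By Proposition 3.1 and (3),
$$|\bar r'|\ge\frac\pi4-\frac14-o(1)\ge\frac12,\qquad |\bar\vartheta'|\ge24\pi|\bar r'|-2\ge70|\bar r'|\ge35 .$$
Also $\bar r|\bar y'|$, $\bar r^2|\bar w'|$ and $\bar r^3|\bar t'|$ are each at most $1+2\pi+o(1)<8$.

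So the image is a graph satisfying (3) over a $\bar\vartheta$-interval of length at least $7$. Since $7>2\pi+1/5$, this interval contains a digit arc with each digit. ∎

## D Proof of Theorem 1.3 with Proposition 3.3

Adding constant coordinates, we may assume $d=3$. Suppose that $f$ is nowhere differentiable. By Lebesgue's theorem on monotone functions,
$$f(t)+Ct\ \text{is monotone on no interval, for any }C\in\mathbb R.\tag{8}$$
In particular $Xh\not\equiv0$, and we may assume that every $h\circ\boldsymbol x_n$ is nonconstant.

We work on a compact interval $J\subset(0,1)$, with an open interval $I\supset f(J)$. To *shrink* means to replace $J$ and $I$ by subintervals and to pass to a subsequence. Since $f$ is nowhere locally constant, shrinking can place $I$ inside any open interval that meets $f(J)$.

Besides the standard local invariant manifold theorems, we use the following result. An analytic vector field is *reduced* if its components have no common factor at any point.

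**Theorem D.1** (Panazzolo, 2006). *For a reduced analytic vector field on a compact real-analytic three-manifold, there is a finite sequence of weighted real blow-ups, centered over its zeros, with the following outcome. The resulting compact analytic manifold with corners carries an oriented line field tangent to the boundary. Its analytic local generators have a nonzero eigenvalue at each of their zeros. They are pullbacks of the original field, up to positive units and powers of the boundary coordinates.*

**Step 1: Resolving the singularities.** By Hironaka (1964), $\mathbb R^3$ has a compact nonsingular real algebraic compactification on which $h$ extends to an analytic map to $\mathbb{RP}^1$. Locally $X$ is a meromorphic multiple of a reduced field, and these reduced fields generate an analytic line bundle. On a double cover this bundle is orientable, so it has a nowhere vanishing analytic section (Grauert, 1958). This gives a global reduced field, to which we apply Theorem D.1.

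We obtain a compact manifold with corners $N$, an analytic map $y:N\to\mathbb{RP}^1$, and local generators $Y$. The curves $\boldsymbol x_n$ avoid the zeros of $X$. They therefore lift to orbit segments $\gamma_n$ in $N$, with $y\circ\gamma_n\to f$.

Passing to a subsequence and reversing $Y$ if necessary, we may assume that they all follow the orientation of $Y$. If $s$ is the time of a local generator, then $dt=\mu\,ds$, where $\mu$ is meromorphic and not identically zero. At boundary points we extend all local analytic data slightly beyond $N$.

**Step 2: Locating the limit set.** Let $\Omega_t$ be the closed set of accumulation points of sequences $\gamma_n(t_n)$ with $t_n\to t$. Put $\Omega=\bigcup_{t\in J}\Omega_t$. Note that $y=f(t)$ on $\Omega_t$.

Suppose that $\gamma_n(t_n)$ tends to a point $z$ with $Y(z)\neq0$. Then the time needed to cross a flow box around $z$ tends to zero. Otherwise, on some time interval, $f$ would be the restriction of $y$ to the orbit of $z$, composed with a monotone function. That restriction is analytic, hence piecewise monotone, contradicting (8).

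It follows that each $\Omega_t$ is invariant. Since $y$ is constant on $\Omega_t$,
$$\Omega\subset Z:=\{Yy=0\},\qquad \dim Z\le2 .$$

Moreover, no point of $\Omega$ lies in the closure of a surface of zeros of $Y$. Near such a point, the nonzero eigenvalue forces $Y=aW$, where $a$ is a coordinate and $Wa\ne0$. In one time direction, a nearby orbit tends to $\{a=0\}$ with total displacement $O(|a|)$. This would make $f$ constant on an interval.

**Step 3: Making the level sets uniform.** We apply subanalytic stratification and triviality (van den Dries & Miller, 1996). After shrinking, $Z\cap y^{-1}(I)$ is a trivial family of finite graphs over $I$. The vertices sweep out analytic curves transverse to the level sets of $y$, and the edges sweep out analytic surfaces.

We may assume that on each edge surface $Y$ is identically zero, or nowhere tangent, or tangent and nowhere zero. Call edges of the last kind *invariant*. Each of their arcs in a level set is an orbit segment.

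We may also assume that each vertex curve is entirely regular or entirely singular. A singular vertex curve has two normal eigenvalues, not both zero. After shrinking, it has one of three types:

- *hyperbolic*: both real parts are nonzero;
- *center*: the eigenvalues are nonzero and purely imaginary;
- *saddle-node*: exactly one eigenvalue is zero.

At a saddle-node, choose analytic coordinates $(a,b,y)$ in which the curve is $a=b=0$ and its strong invariant surface is $a=0$. Its formal center manifold is $b=\hat\omega(a,y)=\sum_{j\ge1}\omega_j(y)a^j$, with analytic coefficients. There are two possibilities.

(i) The series $(Yy)(a,\hat\omega,y)$ is nonzero. After shrinking, its lowest coefficient in $a$ vanishes nowhere. On a sufficiently smooth center manifold, $Yy$ then has a strict constant sign on each side of $a=0$.

(ii) The series is zero. Then $\hat\omega$ is a formal root of the nonzero analytic function $Yy$. There are only finitely many such roots, and each is approximated to every order by convergent roots (Artin, 1968). Hence $\hat\omega$ converges, and we take its graph to be $b=0$. On this surface $Yy=0$. After shrinking, either it consists of zeros of $Y$, or $Ya$ restricts to $a^{k+1}$ times a unit, with $k\ge1$.

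**Step 4: Finding a circuit.** We show that, after shrinking, the curves $\gamma_n$ return to a fixed section along a fixed circuit. Their return times become dense in $J$, and $\rho\to0$ uniformly at the returns.

*Case 1: after some shrinking, $\Omega$ contains no regular point.* By Step 2 and connectedness, we may assume that $\gamma_n(J)$ approaches a single singular vertex curve.

Suppose that this curve is hyperbolic. Let $x=(x_s,x_u)$ be normal coordinates, with norms adapted to the linear part at one point of the curve. After shrinking,
$$\frac d{ds}\big(|x_u|-|x_s|\big)\ge c|x|,\qquad |Yy|\le C|x| .$$
So the total variation of $y\circ\gamma_n$ on $J$ tends to zero, contradicting (8).

Suppose that it is a saddle-node, and let $b=\omega(a,y)$ be the center manifold from Step 3. The quantity $b-\omega$ grows or decays at a definite exponential rate in $s$. Hence $\int|b-\omega|\,ds\to0$ along $\gamma_n|_J$. Also
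$$Yy=(Yy)(a,\omega,y)+O(|b-\omega|).$$
The first term does not change sign along $\gamma_n$, because $a$ does not. So $f$ is monotone on $J$, again contradicting (8).

The curve is therefore a center. Take polar coordinates around it, with radius $\rho$. The angular velocity in time $s$ is bounded away from zero, and $Yy=O(\rho)$. If a subsequence avoided a fixed half-plane during some time interval, $f$ would be constant there. So the returns to this half-plane become dense in $J$. The return map is analytic and has the form in Proposition 3.3(a).

*Case 2: no shrinking removes all regular points from $\Omega$.* Choose a small section across each invariant edge, meeting $Z$ only in that edge. Call each half of a section a *side*. The curves $\gamma_n$ never meet an invariant edge, since $y\circ\gamma_n$ is analytic and nonconstant.

The orbit of a regular point of $\Omega_t$ contains a whole arc of an invariant edge. By the assumption of this case, it follows that
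$$\text{for each interval }J'\subset J\text{ and all large }n,\ \gamma_n(J')\text{ meets a side}.\tag{9}$$
At these meetings $\rho\to0$, because $\Omega\subset Z$.

Consider a side met by infinitely many $\gamma_n$, at times accumulating at an interior point $t$ of $J$. Follow its edge in the level $y=f(t)$ to the terminal vertex $z\in\Omega_t$. We show that the side has a well-defined successor.

If $z$ is regular, its orbit continues in $\Omega_t$ along another invariant edge. The transition to the corresponding side has the form in Proposition 3.3(a).

If $z$ is singular, then by (9) the curves leave a small neighborhood of $z$ within a time tending to zero. A limit of their exit points lies in $\Omega_t$, and its backward orbit stays in that neighborhood. So there is an invariant edge leaving $z$, as well as one entering it. This excludes sinks and sources. It also excludes centers, since a subanalytic arc cannot spiral infinitely often. Two cases remain.

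- *Saddle.* The two edges lie in the analytic stable and unstable surfaces. Take these surfaces to be $a=0$ and $b=0$.
- *Saddle-node.* Up to time reversal, the nonzero eigenvalue is negative. The outgoing edge then lies in every center manifold, and $Yy=0$ on it, so possibility (ii) holds. Say that it lies in $a>0$. All nearby orbits in $a>0$ leave the neighborhood, and no orbit crosses $a=0$. Hence the incoming edge lies in $a=0$.

In both cases $Yy$ vanishes on both coordinate surfaces, so it is divisible by $ab$. The incoming side determines the quadrant, and hence the outgoing side. The transition or its inverse is one of those in Proposition 3.3(b).

There are only finitely many sides, and the successor of a side does not depend on $n$ or $t$. After shrinking, all the $\gamma_n$ therefore follow the same cycle of sides. Their return times become dense by (9).

**Step 5: Determining the sign of the drift.** Let $\Sigma_0,\dots,\Sigma_m=\Sigma_0$ be the sides met in one circuit, with coordinates $(y_i,L_i)$. Assign integers $d_0,\dots,d_m$ so that $d_{i+1}-d_i$ equals

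- $+1$ at a saddle-node that is left along its center manifold;
- $-1$ at a saddle-node that is entered along its center manifold;
- $0$ at every other transition.

Normalize them by $\min_id_i=0$. We do not assume $d_m=d_0$. Let $\ell_i$ be the $d_i$-fold iterated logarithm of $L_i$.

By Proposition 3.3, each transition $(y_i,\ell_i)\mapsto(y_{i+1},\ell_{i+1})$ is a Dulac map, and so are their compositions. In particular, after shrinking, $\ell_i\le C\ell_0$ for all $i$.

Choose $i$ with $d_i=0$. Outside a proper analytic subset of the surface $\rho=0$, the function $\mu$ is a power of $\rho$ times a unit. After shrinking, the circuit thus crosses a flow box next to $\Sigma_i$ in which it spends time at least $ce^{-C'L_i}$. Since $L_i=\ell_i\le C\ell_0$, there is a constant $K$ such that the duration $\Delta t$ of the circuit satisfies
$$\Delta t\ge e^{-K\ell_0}\quad\text{for large }\ell_0 .$$

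Shrinking once more, we have
$$y_m-y_0=S(y_0,\ell_0)+O(e^{-(K+1)\ell_0})$$
for a Dulac sum $S$. Collect like terms in $S$ and discard those that vanish identically. Shrink until the distinct exponents are strictly ordered and the coefficients vanish nowhere. Then $S$ is either zero or has a fixed sign for large $\ell_0$.

Hence there is $\sigma\in\{-1,1\}$ such that every circuit of $\gamma_n|_J$, for large $n$, satisfies
$$\sigma(y_m-y_0)\ge-\Delta t .$$
Sum this over consecutive circuits and let $n\to\infty$. Because the return times become dense, $\sigma f(t)+t$ is nondecreasing on $J$. This contradicts (8). ∎

## E Proof of Proposition 3.3

### E.1 Proof of Part (a)

On a compact subinterval, every Dulac sum is $O(e^{-\gamma_0L})$ for some $\gamma_0>0$. Products of Dulac sums, and their products with $L$, are again Dulac sums. By Taylor's formula, the expressions
$$c(y+S)-c(y),\qquad \big(\gamma(y+S)-\gamma(y)\big)L,\qquad e^S-1$$
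therefore equal Dulac sums up to $O(e^{-KL})$, for any $K$. Substituting one expansion into another proves closure under composition. The assertion about analytic maps is Taylor's formula in $\rho=e^{-L}$.

For inversion, start from the approximation
$$(y,L)\approx\big(\bar y,\ (\bar L-\kappa(\bar y))/\lambda(\bar y)\big),$$
whose error is exponentially small. Substitute it into $y=\bar y-S_1$, and then use the new $y$ in $L=(\bar L-\kappa(y)-S_2)/\lambda(y)$. Each such pass improves the error by a fixed exponential factor. Finitely many passes give any prescribed order.

Finally, for $\ell=\log L$ and every $K$, we have $\bar y=y+O(e^{-K\ell})$ and
$$\bar\ell=\ell+\log\lambda+\log\big(1+\kappa e^{-\ell}/\lambda\big)+O(e^{-K\ell}).$$
Expanding the last logarithm gives the required form. ∎

### E.2 Proof of Part (b)

By part (a), we may change the sections, and we may make analytic changes of coordinates that preserve both coordinate surfaces and the values of $y$ on them. These changes, and the subinterval of $y$, may depend on the desired order. Dots denote derivatives in the time $s$ of the field. We write $(a^ib^j)$ for the ideal generated by that monomial.

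**The saddle case.** Dividing by $A$ gives
$$\dot a=a,\qquad \dot b=-b\big(\lambda(y)+\beta\big),\qquad \dot y=\eta,$$
where $\lambda>0$, $\beta(0,0,y)=0$ and $\eta\in(ab)$. First linearize the one-dimensional equation for $b$ on $a=0$. Then replace $b$ by $b\exp\int_0^a\beta(x,0,y)\,dx/x$. After these changes $\beta\in(ab)$ as well.

Call $a^mb^n$ *resonant* if $m-n\lambda(y)\equiv0$. We claim that, for every $j$, we can arrange on a subinterval that $\beta$ and $\eta$ are polynomials in resonant monomials modulo $(a^jb^j)$, with coefficients analytic in $y$.

Assume this for $j\ge1$. The terms to be removed next are the nonresonant terms $c(y)a^mb^n$ with $\min(m,n)=j$. On a subinterval their denominators $m-n\lambda(y)$ are bounded away from zero, because all but finitely many are large. So the series
$$\phi=\sum\frac{c(y)a^mb^n}{m-n\lambda(y)}$$
converges. Form it from the terms of $\eta$ and replace $y$ by $y-\phi$. This removes those terms modulo $(a^{j+1}b^{j+1})$, and it changes $\beta$ only within $(a^jb^j)$. Next form $\phi$ from the terms of the new $\beta$ and replace $b$ by $be^\phi$. This proves the claim for $j+1$.

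Rescale so that the passage runs from $b=1$ to $a=1$. It takes time $L$, with $a=e^{s-L}$. We have $b\le e^{-\gamma s}$ for some $\gamma\in(0,1]$ that is locally independent of $j$. Hence $ab\le e^{-\gamma L}$ throughout the passage.

If there are no resonant monomials, then
$$(\bar y,\bar L)=(y,\lambda(y)L)+O(L^2e^{-j\gamma L}).$$

Otherwise $\lambda=m/n$ is a constant fraction in lowest terms, and the resonant monomials are the powers of $a^mb^n$. Put $\xi=\log b+\lambda s$, so that $a^mb^n=e^{-mL+n\xi}$ and $\bar L=\lambda L-\xi(L)$. Then
$$(\dot\xi,\dot y)=e^{-mL}V(\xi,y,e^{-mL})+O(e^{-j\gamma L})$$
with $V$ analytic. Without the remainder, the solution at $s=L$ is an analytic function of $(y,e^{-mL},Le^{-mL})$ that equals $(0,y)$ when the last argument vanishes. By Gronwall's inequality the remainder contributes $O(Le^{-j\gamma L})$. Since $j$ is arbitrary, the transition is a Dulac map.

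**The saddle-node case.** Divide by $B$, so that $\dot b=-b$, and keep the name $A$ for the new coefficient. Replace $a$ by $a\exp\int_0^bA(0,x,y)\,dx/x$. We obtain, with $j=1$,
$$\dot a-\alpha(a,y)\in(a^{j+1}b),\qquad \dot y\in(a^jb),\tag{10}$$
where $\alpha$ is $a^{k+1}$ times a positive analytic function.

To raise $j$, let $a^j\phi(b,y)$ be the lowest term of $\dot y$, and add $a^j\int_0^b\phi(x,y)\,dx/x$ to $y$. Treat the lowest term of $\dot a-\alpha$ in the same way by changing $a$. Because $\dot a\in(a^2)$, all new terms have higher order in $a$, and they are divisible by $b$. So (10) can be arranged for any $j>k$.

Rescale $b$ so that the passage starts at $b=1$. Let it end at a value $a=a_0$ so small that $\dot a\le a/(2j)$ throughout. Then $b=e^{-s}$ and $a\le e^{-L+s/(2j)}$, and the exit time is $\bar L$. Define
$$G(a,y)=\int_a^{a_0}\frac{dx}{\alpha(x,y)} .$$
By (10), $\dot G=-1+O(a^{j-k}b)$ and $\dot y=O(a^jb)$. Integrating gives
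$$\bar y=y+O(e^{-jL}),\qquad \bar L=G(e^{-L},y)+O(e^{-(j-k)L}).$$

Finally, $G(\rho,y)=\rho^{-k}G_1(\rho,y)+\nu(y)\log\rho$, where $G_1$ and $\nu$ are analytic and $G_1(0,y)>0$. Hence $\log\bar L$ equals $kL+\log G_1(0,y)$ plus a Dulac sum, up to any prescribed exponential order. ∎
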